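# Differentially Private Sliced Inverse Regression with Many Slices: Minimax Optimality and Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliced inverse regression is known to be insensitive to the number of slices. We ask whether this remains true under differential privacy, where existing theory keeps that number bounded. With $n$ observations, $p$ covariates, eigen-gap $\lambda$ and $H\le n$ slices, we show that the minimax risk is, up to logarithmic factors and capped at a constant,
$$\frac{p}{n\lambda}+\frac{pH}{n^2\lambda^2}+\frac{p^2}{n^2\varepsilon^2\lambda}\min\Big\{H,\frac1\lambda\Big\}.$$
The cost of privacy therefore grows linearly in $H$ and then saturates. The growth is caused by peaks of the inverse regression curve. For flat curves, up to $n\lambda$ slices are free, even when the curve itself cannot be learned privately. For a single index and $H\le p$, we find the optimal risk curve by curve: it is $p/(n\lambda_*)$, where $\lambda_*$ is a clipped eigen-gap. One polynomial-time estimator attains all these rates with no initial value and no knowledge of the curve. We also give a version based only on the ranks of the responses, and extend the minimax rates to sparse models.

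*Keywords:* sliced inverse regression, differential privacy, number of slices, adaptation.

## 1 Introduction

### 1.1 Sufficient Dimension Reduction

Sufficient dimension reduction looks for a matrix $B\in\mathbb R^{p\times k}$ such that a response $Y$ is independent of the covariates $x\in\mathbb R^p$ given $B^\top x$. Sliced inverse regression (SIR; Li, 1991) divides the range of $Y$ into $H$ slices and recovers $\mathrm{span}(B)$ from the means of $x$ within slices.

Part of the appeal of SIR is that the choice of $H$ matters little. For fixed $p$, it is root-$n$ consistent even with two observations per slice (Hsing and Carroll, 1992; Zhu and Ng, 1995). Large values of $H$ arise when the response has many categories, when it is multivariate, or when the signal lies in a narrow range of responses.

### 1.2 Differential Privacy

Differential privacy (DP; Dwork et al., 2006) limits the influence of each record on the output. Slices with few records are hard to use under this constraint. A slice mean is $H$ times more sensitive than the overall mean, and almost nothing can be released about a slice with far fewer than $1/\varepsilon$ records. This raises the question of the present paper: *how many slices can a private SIR afford, and what determines their price?*

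### 1.3 Related Work and Our Contributions

Private SIR was studied by He et al. (2023) and by Xia, Zhang and Cai (2024), henceforth XZC. For bounded $H$, XZC obtain the upper bound
$$\frac p{n\lambda^2}+\frac{p^2}{n^2\varepsilon^2\lambda^2}\tag{1.1}$$
up to logarithms, and state a matching lower bound. They estimate the slices from a private histogram and examine the effect of $H$ by simulation. Our contributions are as follows.

1. We determine the minimax rate for all $H\le n$, jointly with its dependence on the height of the inverse regression curve (Corollary 1). Under the linearity and balanced-slice conditions, (1.1) is the correct rate when $H\asymp n$. For bounded $H$, each $\lambda^2$ should be $\lambda$, so (1.1) is not a lower bound under those conditions as $\lambda\to0$.
2. For a single index, we prove a lower bound that holds even when the curve is known. Our estimator matches it without knowing the curve whenever $H\le p$ (Corollary 2).
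3. We show that data-driven slices need not be released. Overlapping rank windows replace the private histogram and require no density assumptions (Lemma 3).
4. We obtain the corresponding sparse rates. For a single index, we give a polynomial-time algorithm that needs neither a sparse covariance matrix nor a lower bound on the nonzero diagonal entries of the kernel matrix. The initial estimator of XZC uses both.

Several ingredients have precedents. The non-private rate $p/(n\lambda)$ is due to Lin et al. (2021); see also Huang et al. (2023). The term $pH/(n\lambda)^2$ is known in subspace estimation (Cai and Zhang, 2018; Duchi et al., 2022), and Duchi et al. also use products of distinct observations within a group.

The noisy power method and the benefit of low coherence come from Hardt and Roth (2013) and Hardt and Price (2014). Recent refinements include d'Orsi and Novikov (2025) and the adaptive filtering of Nguyen et al. (2026). These works privatize a given matrix. Here each record is a small part of one row of a matrix of slice means, and the sensitivity must be reduced accordingly.

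Clipped measures of information appear in private testing (Canonne et al., 2019) and private linear regression (Chen et al., 2025). Our $\lambda_*$ is a scalar relative of the fixed-point matrix of Chen et al. Their regressors are observed, whereas the curve that plays this role in SIR is an unknown parameter of dimension $H$. Our lower bounds use the score attack of Cai et al. (2023), applied to a mixture over curves.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\|u\|_W^2=u^\top Wu$. The coordinate vectors are $e_l$, and $[a]_R$ is the projection of $a$ onto $[-R,R]$. The loss is $\mathcal L(\hat B,B)=\|P_{\hat B}-P_B\|_F^2$, where $P_B$ is the orthogonal projection onto $\mathrm{span}(B)$.

Throughout, $2\le H\le n$, $0<\varepsilon\le1$, $0<\delta<1$ and $L=\log(np/\delta)$. Positive constants $c,C$ depend only on $k$ and on the constants $\lambda_x,K,\kappa$ below. We write $a\lesssim b$ for $a\le Cb$, and $a\lesssim_Lb$ for $a\le CL^Cb$.

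An event holds *with high probability* if it fails with probability at most $Ce^{-C'L}$, where $C'$ can be made arbitrarily large by enlarging the tuning constants. We freely intersect polynomially many such events.

## 2 Preliminaries

### 2.1 Sliced Inverse Regression

We observe $n$ independent copies of $(x,Y)$.

**Assumption A.**

1. The vector $x$ has mean zero, and its covariance $\Sigma$ has eigenvalues in $[1/\lambda_x,\lambda_x]$. For a constant $K\ge2$, we have $\mathbb P(|u^\top x|>z)\le2e^{-z^2/K^2}$ for all unit vectors $u$ and all $z>0$.
2. For some $B$ with $B^\top\Sigma B=I_k$, $Y$ is independent of $x$ given $B^\top x$, and $\mathbb E(x\mid B^\top x)=\Sigma BB^\top x$.

**Assumption B.** The slices $I_1,\dots,I_H$ form a public partition of the response space. They are *balanced*: $\pi_h=\mathbb P(Y\in I_h)\in[1/(8H),8/H]$.

The *inverse regression curve* is $m_h=\mathbb E(B^\top x\mid Y\in I_h)\in\mathbb R^k$. Assumption A gives $\mathbb E(x\mid Y\in I_h)=\Sigma Bm_h$. The leading generalized eigenvalues $\lambda_1\ge\dots\ge\lambda_k$ of the SIR kernel matrix are thus the eigenvalues of $\sum_h\pi_hm_hm_h^\top\preceq I_k$.

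**Definition 1 (Clipped eigen-gap).** For $t>0$, let
$$\Lambda(t)=\lambda_{\min}\Big(\sum_h\pi_h\min\{1,t/\|m_h\|\}\,m_hm_h^\top\Big).$$

The function $\Lambda$ is nondecreasing and equals $\lambda_k$ for $t\ge\max_h\|m_h\|$. Moreover,
$$\Lambda(t)\le\min\{1,\sqrt k\,t\},\qquad\max_h\|m_h\|^2\le\min\{8H\lambda_1,\ C\log H\}.\tag{2.1}$$
The first bound uses $\sum_h\pi_h\|m_h\|\le\sqrt k$. The second uses $\pi_h\|m_h\|^2\le\lambda_1$ and the sub-Gaussian tails.

Let $\mathcal P(\lambda,t)$ consist of the distributions satisfying Assumptions A and B with
$$\lambda\le\lambda_k\le\lambda_1\le\kappa\lambda,\qquad\max_h\|m_h\|\le t.$$
Our rates are expressed through
$$\mathcal R_d(t,\lambda)=\frac d{n\lambda}+\frac{dH}{n^2\lambda^2}+\frac{d^2\,(t^2+H/n)}{n^2\varepsilon^2\lambda^2}.$$

### 2.2 Differential Privacy

**Definition 2.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P\{\mathcal A(D)\in S\}\le e^\varepsilon\,\mathbb P\{\mathcal A(D')\in S\}+\delta$ for all events $S$ and all data sets $D,D'$ that differ in one record. The *sensitivity* of a statistic is its largest change between such data sets.

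Let $\mathcal M_{\varepsilon,\delta}$ be the class of these algorithms. For accounting, we use four facts about zero-concentrated DP (zCDP) from Bun and Steinke (2016).

- The parameters $\rho$ add under adaptive composition.
- Adding independent $N(0,\Delta^2/(2\rho))$ noise to the coordinates of a statistic with Euclidean sensitivity $\Delta$ is $\rho$-zCDP.
- An $(\varepsilon_0,0)$-DP algorithm is $\varepsilon_0^2/2$-zCDP.
- A $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

We split the sample into $Q=\lceil CL^3\rceil$ batches of size $N=\lfloor n/Q\rfloor$. Our upper bounds are trivial if $n<2Q$. A batch is *fresh* if it has not yet been used. We set
$$\rho=\frac{\varepsilon^2}{8Q\log(e/\delta)},$$
so that any $Q$ steps, each $\rho$-zCDP, are together $(\varepsilon,\delta)$-DP.

Given scores $U_j$ of sensitivity $\Delta$, the exponential mechanism selects $j$ with probability proportional to $\exp\{\varepsilon_0U_j/(2\Delta)\}$. It is $(\varepsilon_0,0)$-DP. Among $J$ candidates, it misses the best score by at most $2\Delta(\log J+z)/\varepsilon_0$, except with probability $e^{-z}$ (McSherry and Talwar, 2007). We use it in the peeling procedure of Dwork et al. (2021).

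> **Algorithm 1: $\mathrm{Peel}_r(y,\Delta)$**
>
> **Input:** a vector $y$ whose entries have sensitivity at most $\Delta$.
> 1. Select a set $S$ of $r$ indices, one at a time without replacement. Use the exponential mechanism with scores $|y_j|$ and $\varepsilon_0=\sqrt{\rho/r}$.
> 2. Add independent $N(0,r\Delta^2/\rho)$ noise to the entries in $S$, and set the other entries to zero.

The facts above give the following lemma.

**Lemma 1.** *Algorithm 1 is $\rho$-zCDP. Let $\xi_r=CL\Delta\sqrt{r/\rho}$. With high probability, $\min_{j\in S}|y_j|\ge\max_{j\notin S}|y_j|-\xi_r$, and every added noise variable is at most $\xi_r$ in absolute value.*

## 3 DP-SIR with Many Slices in Low Dimensions

### 3.1 Minimax Lower Bounds with Privacy Constraints

Both bounds below already hold for $x\sim N(0,I_p)$.

**Theorem 1.** *Let $p\ge2k$, $H\ge2k$, $\delta\le\varepsilon/\sqrt p$ and $2k\lambda\le t^2\le\min\{H\lambda,1/16\}$. Then*
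$$\inf_{\hat B\in\mathcal M_{\varepsilon,\delta}}\ \sup_{\mathcal P(\lambda,t)}\mathbb E\mathcal L(\hat B,B)\gtrsim\min\{1,\mathcal R_p(t,\lambda)\}.$$

At $t^2\asymp\lambda$ the curve is flat. At $t^2\asymp H\lambda$, a bounded number of slices can carry all the signal.

For $k=1$ we can treat each curve separately. In this case $\Lambda(t)=\sum_h\pi_h|m_h|\min\{|m_h|,t\}$. For a nonzero curve, $\Lambda(t)/t^2$ decreases strictly and continuously from $\infty$ to $0$.

**Definition 3 (Private eigen-gap).** For $k=1$, let $\lambda_*=\Lambda(t_*)$, where $t_*>0$ solves
$$\Lambda(t_*)=\frac{p}{n\varepsilon^2}\,t_*^2.$$

**Theorem 2.** *Let $k=1$, $p\ge2$ and $\delta\le\varepsilon/\sqrt p$. Fix balanced probabilities $\pi$ and a curve $m$ with $\sum_h\pi_hm_h=0$ and $0<\max_h|m_h|\le1/4$. Over the distributions that satisfy Assumption A and have exactly this $\pi$ and this $m$, the $(\varepsilon,\delta)$-DP minimax risk is at least $c\min\{1,p/(n\lambda_*)\}$.*

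### 3.2 Using Slices without Releasing Them

Our main tool is a kernel estimate whose sensitivity is of order $t/n$, up to logarithms, for any clipping level $t$ above the noise level of a slice mean. Set
$$R=C\sqrt L,\qquad\ell=CL^5,\qquad\alpha=\frac\ell{\sqrt n},\qquad t_0=\ell\sqrt{\frac Hn},\qquad\Delta_t=\frac{\ell t}n.$$

A *kernel call* takes a level $t\ge2t_0$ and a matrix $V$ with at most $k$ orthonormal columns $v_j$. Let $\mathcal U$ contain these columns and $e_1,\dots,e_p$. For $u\in\mathcal U$, compute on a fresh batch
$$a_h(u)=\frac HN\sum_i[u^\top x_i]_R\,\mathbb 1\{Y_i\in I_h\}.$$
Compute $b_h(u)$ and $z_h(u)$ in the same way on two more fresh batches. For $u,v\in\mathcal U$, define
$$\tau_h=\max\Big\{t,\ \max_{u'\in\mathcal U}|z_h(u')|\Big\},\qquad\hat M(u,v)=\frac1H\sum_h\frac t{\tau_h}\,[b_h(u)]_{2\tau_h}\,[a_h(v)]_{2\tau_h}.\tag{3.1}$$

The weight $t/\tau_h$ shrinks the peaks of the curve without changing the direction of any slice mean. The clipping at $2\tau_h$ is inactive on typical data. Together they make each summand $O(t)$-Lipschitz on all data.

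**Lemma 2.**

*(i) Each $\hat M(u,v)$ has sensitivity at most $\Delta_t$.*

*(ii) Under Assumptions A and B, there are random matrices $W\succeq0$ and $E$ with $\mathrm{span}(W)\subseteq\mathrm{span}(\Sigma B)$ such that, with high probability,*
$$\lambda_k(W)\ge c_0\Lambda(t),\qquad\hat M(u,v)=u^\top(W+E)v\quad\text{for all }u,v\in\mathcal U.$$
*For any $u,v\in\mathbb R^p$ determined by $V$ and $W$, with high probability,*
$$|u^\top Ev|\le\alpha\big(\|u\|_W\|v\|+\|u\|\|v\|_W\big)+\alpha t_0\|u\|\|v\|.\tag{3.2}$$

For a real response with unknown distribution, balanced public slices may be unavailable. Private release of quantiles is also impossible in general on an infinite ordered domain when $\delta$ is small (Bun et al., 2015). We avoid both problems by using overlapping slices, which Zhang et al. (2019) introduced for non-private SIR.

Let $n_H=\lfloor N/H\rfloor$ and $n_0=n_H(H-1)$. From a fourth fresh batch, take $n_0-1$ responses and sort them as $y_{(j)}$. Put $y_{(j)}=-\infty$ for $j\le0$ and $y_{(j)}=\infty$ for $j\ge n_0$. Call $(y_{(j-1)},y_{(j)}]$ a *cell* and $(y_{(j-n_H)},y_{(j)}]$ a *window*.

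In each of the other three batches, keep only the first $\lceil CL\rceil$ records of each cell. Then sum (3.1) over all windows in place of slices, and divide by $n_H$.

**Lemma 3.** *Let $H\le N/(CL)$. The windowed statistic satisfies Lemma 2(i). Suppose also that Assumption A holds and that $Y$ has a continuous distribution function. Then it satisfies Lemma 2(ii) with $\Lambda(t)$ replaced by $\underline\Lambda(t)$, its infimum over balanced partitions into $H$ intervals.*

Uniformity over balanced partitions is also the form of the sliced stability condition of Lin et al. (2018). The windowed statistic depends on the responses only through their ranks, and no privacy budget is spent on cutoffs.

### 3.3 Algorithm in Low Dimensions

We first estimate $\mathrm{span}(\Sigma B)$ and then apply $\Sigma^{-1}$. The second task uses the noisy iterative hard thresholding of Cai et al. (2021), in a form that also serves Section 4.

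> **Algorithm 2: $\mathrm{Solve}(g,\Delta,d)$**
>
> **Input:** a vector $g$ with entrywise sensitivity at most $\Delta$, and a sparsity level $d$.
> 1. Set $\beta=0$ and $r=\min\{p,\lceil Cd\rceil\}$.
> 2. Repeat $\lceil CL\rceil$ times. On a fresh batch, compute $q=N^{-1}\sum_i[x_i]_R\,[x_i^\top\beta]_{R\|\beta\|}$, clipping $x_i$ entrywise. Update
> $$\beta\leftarrow\mathrm{Peel}_r\big(\beta-(q-g)/\lambda_x,\ \Delta+2R^2\|\beta\|/N\big).$$
>
> **Output:** $\beta$.

The main algorithm tries each level in $\mathcal G=\{2^jt_0:1\le j\le\lceil\log_2(8n)\rceil\}$. Each run also produces a number $\hat\nu$ that certifies its own accuracy.

> **Algorithm 3: Adaptive DP-SIR**
>
> 1. For each $t\in\mathcal G$, perform $\lceil CL\rceil$ runs of the following.
>    - Let $V$ be an orthonormal basis of a $p\times k$ standard Gaussian matrix.
>    - Repeat $\lceil CL\rceil$ times. Make a kernel call with $(V,t)$. Release $G=(\hat M(e_l,v_j))_{l,j}+Z$, where $Z$ has independent $N(0,pk\Delta_t^2/(2\rho))$ entries. Set $\hat\nu=\lambda_{\min}\{(V^\top G+G^\top V)/2\}$. Then replace $V$ by an orthonormal basis of $\mathrm{span}(G)$.
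> 2. Among the runs with final $\hat\nu>0$, choose one that minimizes $\mathcal R_p(t,\hat\nu)$. If there is none, choose any run. Let $\hat V$ be its final basis.
>
> **Output:** the matrix $\hat B$ with columns $\mathrm{Solve}(\hat v_j,0,p)$.

### 3.4 Privacy Guarantee and Upper Bound

**Lemma 4 (Privacy of Algorithm 3).** *Algorithm 3 is $(\varepsilon,\delta)$-DP.*

Indeed, it makes at most $Q$ releases. By Lemmas 1 to 3, each is $\rho$-zCDP given the earlier ones. No distributional assumption is needed.

**Theorem 3 (Convergence of Algorithm 3).** *Under Assumptions A and B,*
$$\mathbb E\mathcal L(\hat B,B)\lesssim_L\ \inf_{t>0}\mathcal R_p\big(t,\Lambda(t)\big).$$
*With rank windows, the same bound holds with $\underline\Lambda$ under the conditions of Lemma 3.*

**Corollary 1.** *Let $p\ge2k$, $H\ge2k$, $\delta\le\varepsilon/\sqrt p$ and $\lambda\le1/(32k)$. Up to factors $CL^C$, the $(\varepsilon,\delta)$-DP minimax risk is the smaller of $1$ and the following quantity.*

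*(a) Over $\mathcal P(\lambda,t)$ with $t$ as in Theorem 1, it is $\mathcal R_p(t,\lambda)$. For flat curves, where $t^2=2k\lambda$, this is of order*
$$\Big(\frac p{n\lambda}+\frac{p^2}{n^2\varepsilon^2\lambda}\Big)\Big(1+\frac H{n\lambda}\Big).$$

*(b) Over $\mathcal P(\lambda,\infty)$, it is*
$$\frac{p}{n\lambda}+\frac{pH}{n^2\lambda^2}+\frac{p^2}{n^2\varepsilon^2\lambda}\min\Big\{H,\frac1\lambda\Big\}.$$

**Corollary 2.** *Under Assumptions A and B, if $k=1$ and $H\le\max\{p,n\lambda_*\}$, then Algorithm 3 has risk $\lesssim_L\min\{1,p/(n\lambda_*)\}$. This matches Theorem 2.*

By Corollary 1(a), flat curves tolerate $H\asymp n\lambda$ slices, which is the same threshold as without privacy. This includes a range in which the curve cannot be learned privately.

**Proposition 1.** *In the setting of Theorem 1 with $t^2=2k\lambda$, the class contains a family with a common $B$, indexed by the signs of the curve on $\lfloor H/(2k)\rfloor$ pairs of slices. Changing one sign changes the output distribution of any $(\varepsilon,\delta)$-DP algorithm by at most $Cn\varepsilon\sqrt\lambda/H$ in total variation.*

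Thus for $n\varepsilon\sqrt\lambda\ll H\le n\lambda$, none of these signs can be guessed appreciably better than by chance. Yet $B$ is estimated at the rate for a bounded number of slices.

## 4 DP-SIR with Many Slices in High Dimensions

### 4.1 Minimax Lower Bound with Privacy Constraints

Let $\mathcal P_s(\lambda,t)$ be the subclass of $\mathcal P(\lambda,t)$ in which $B$ has at most $s$ nonzero rows. We count powers of $\log p$ among the logarithmic factors.

**Theorem 4.** *Under the conditions of Theorem 1 with $s$ in place of $p$, the $(\varepsilon,\delta)$-DP minimax risk over $\mathcal P_s(\lambda,t)$ is at least $c\min\{1,\mathcal R_s(t,\lambda)\}$.*

This follows from Theorem 1 in dimension $s$, because appending independent Gaussian coordinates to each record preserves privacy.

### 4.2 Algorithms in High Dimensions

The first algorithm attains this bound by exhaustive search. Let $\mathcal V$ be a $1/n$-net, in operator norm, of the orthonormal $p\times k$ matrices with at most $s$ nonzero rows. Let $\mathcal Y$ be a $1/n$-net of the unit sphere in $\mathbb R^k$. We can take $\log(|\mathcal V||\mathcal Y|)\lesssim sL$.

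> **Algorithm 4: Sparse DP-SIR by exhaustive search**
>
> **Input:** $s$ and $t$. Set $\bar t=C\max\{\min(t,\sqrt L),t_0\}$.
> 1. On two fresh batches, define $U(v)=H^{-1}\sum_h[a_h(v)]_{\bar t}\,[b_h(v)]_{\bar t}$ for unit vectors $v$.
> 2. Select $V\in\mathcal V$ by the exponential mechanism with score $\min_{y\in\mathcal Y}U(Vy)$, sensitivity $\Delta_{\bar t}$ and $\varepsilon_0=\sqrt\rho$.
> 3. Make a kernel call with $(V,\bar t)$, and put $g_j=(\hat M(e_l,v_j))_l$.
>
> **Output:** the matrix with columns $\mathrm{Solve}(g_j,\Delta_{\bar t},s)$.

For $k=1$, the search can be replaced by a truncated power iteration (Yuan and Zhang, 2013). As in Kumar et al. (2026), we start from a coordinate vector. As in greedy methods for sparse PCA (Moghaddam et al., 2006), we grow the support gradually.

The gradual growth is what keeps the privacy cost low. A single coordinate may have correlation only $s^{-1/2}$ with the signal, so peeling $s$ coordinates at once would lose a factor $\sqrt s$. When the support size $r$ is doubled at each step, the peeling noise and the guaranteed correlation both grow like $\sqrt r$.

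> **Algorithm 5: Progressive peeling for $k=1$**
>
> 1. For each $t\in\mathcal G$, do the following. Each use of $\hat M$ is a new kernel call at level $t$, with $V=v$ once $v$ is defined.
>    - Let $v$ be $\mathrm{Peel}_1((\hat M(e_l,e_l))_l,\Delta_t)$, normalized to unit length.
>    - For $j=1,\dots,\lceil\log_2s\rceil$, put $r=\min\{2^j,s\}$ and replace $v$ by the normalized $\mathrm{Peel}_r((\hat M(e_l,v))_l,\Delta_t)$.
>    - From one last call, release $\hat\nu=\mathrm{Peel}_1(\hat M(v,v),\Delta_t)$. Store $g=(\hat M(e_l,v))_l$ from the same call without releasing it.
> 2. Among the runs with $\hat\nu>0$, choose one that minimizes $\mathcal R_s(t,\hat\nu)$. If there is none, choose any run.
>
> **Output:** $\mathrm{Solve}(g,\Delta_t,s)$ for the chosen run.

### 4.3 Privacy Guarantee and Upper Bounds

The statistic $U(v)$ has sensitivity at most $2\bar tR/N\le\Delta_{\bar t}$. Both algorithms are therefore $(\varepsilon,\delta)$-DP by the argument for Lemma 4.

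**Theorem 5 (Convergence of Algorithm 4).** *On $\mathcal P_s(\lambda,t)$, Algorithm 4 has risk $\lesssim_L\mathcal R_s(t,\lambda)$. Consequently, Corollary 1 holds for the sparse classes with $s$ in place of $p$ in its conditions and rates.*

**Theorem 6 (Convergence of Algorithm 5).** *Let Assumptions A and B hold with $k=1$ and an $s$-sparse $B$. For a sufficiently large constant $C_1$, Algorithm 5 satisfies*
$$\mathbb E\mathcal L(\hat B,B)\lesssim_L\inf\Big\{\mathcal R_s\big(t,\Lambda(t)\big):\ n\Lambda(t)\ge C_1L^{C_1}s\sqrt H\Big\}.$$

The extra condition in Theorem 6 does not involve $\varepsilon$. Under it, the polynomial-time algorithm has the optimal privacy cost on $\mathcal P_s(\lambda,t)$.

## 5 Examples

We compute the optimal risk $p/(n\lambda_*)$ for two curves. Take $k=1$, $\pi_h=1/H$ and $H\le p$, with slices paired so that the curve has mean zero.

*A plateau.* Suppose $|m_h|=\sqrt{\lambda/q}\le1/4$ on a fraction $q$ of the slices, and $m_h=0$ elsewhere. Then $\Lambda(t)=\min\{\lambda,t\sqrt{q\lambda}\}$ and
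$$\frac p{n\lambda_*}=\max\Big\{\frac p{n\lambda},\ \frac{p^2}{n^2\varepsilon^2q\lambda}\Big\}.$$
Models with the same kernel matrix can thus have privacy costs that differ by a factor of order $\min\{H,1/\lambda\}$.

*A power law.* Suppose the $j$th pair has values $\pm j^{-\gamma}/4$, where $\gamma\in(1/2,1)$ is fixed. Then $\Lambda(t)\asymp t^{2-1/\gamma}/H$ for $H^{-\gamma}\le t\le1$. For $p\le n\varepsilon^2\le pH$, this gives
$$\frac p{n\lambda_*}\asymp\frac{pH}n\Big(\frac{pH}{n\varepsilon^2}\Big)^{2\gamma-1}.$$
In this range the risk, when below one, decays like $n^{-2\gamma}$. Every exponent between $1$ and $2$ occurs, so the risk for a given curve need not split into a $1/n$ term and a $1/n^2$ term.

## 6 Conclusion and Discussion

Under privacy, the eigen-gap alone does not determine the difficulty of SIR. The distribution of the signal across slices also matters. Clipping the peaks of the curve handles this, and neither the curve nor the slices need to be released.

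We have not optimized the logarithmic factors, including the power of $\log p$, and the algorithms are designed for analysis rather than tuned for practice. The structural dimension is bounded throughout. Curve-by-curve optimality and the polynomial-time sparse result are proved only for $k=1$. We do not know whether the condition involving $s\sqrt H$ in Theorem 6 can be weakened.

## Appendix A. Proof of the Minimax Lower Bounds

Let $d=p-k$. For $u\in\mathbb R^d$ with $\|u\|\le1/2$, put $\beta_1=(\sqrt{1-\|u\|^2},u^\top,0_{k-1}^\top)^\top$. Let $\beta_2,\dots,\beta_k$ be the last $k-1$ coordinate vectors, and let $B(u)=(\beta_1,\dots,\beta_k)$.

Give each slice a direction $j(h)\in\{1,\dots,k\}$ and a coefficient $|\theta_h|\le1/2$, with $\sum_{h:j(h)=j}\pi_h\theta_h=0$ for every $j$. Let $x\sim N(0,I_p)$, and let $Y$ be a fixed point of the slice $I_J$, where
$$\mathbb P(J=h\mid x)=\pi_h\{1+\theta_h\sin(\beta_{j(h)}^\top x)\}.$$
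Assumption A holds and the slice probabilities are $\pi_h$. Since $\mathbb E(Z\sin Z)=e^{-1/2}$ for standard normal $Z$, the curve is $m_h=e^{-1/2}\theta_he_{j(h)}$.

We allow $\theta$ to be drawn from a prior that is independent of $u$. Write $Z_i=\beta_1^\top x_i$, $D=\partial\beta_1/\partial u$ and $g_i=D^\top x_i$. The score in $u$ of the mixture is $S=\sum_i\chi_ig_i$, where
$$\chi_i=\mathbb 1\{j(J_i)=1\}\ \mathbb E\Big(\frac{\theta_{J_i}\cos Z_i}{1+\theta_{J_i}\sin Z_i}\ \Big|\ \mathcal F\Big),\qquad\mathcal F=\sigma(u,\ J_i,\ B^\top x_i:i\le n).$$
We have $D^\top B=0$ and $D^\top D\preceq\frac43I$. Given $\mathcal F$, the $g_i$ are therefore independent $N(0,D^\top D)$. The distribution of $(\chi_i,J_i)_i$ does not depend on $u$.

**Lemma A.1.** *Let $\delta\le\varepsilon/\sqrt d$. For any set $\mathcal T$ of slices, put*
$$\Xi=\varepsilon\sum_i\mathbb E\big(|\chi_i|\mathbb 1\{J_i\in\mathcal T\}\big)+\Big\{d\sum_i\mathbb E\big(\chi_i^2\mathbb 1\{J_i\notin\mathcal T\}\big)\Big\}^{1/2}.$$
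*Every $(\varepsilon,\delta)$-DP estimator has maximal risk at least $c\min\{1,d^2/\Xi^2\}$ over this family.*

*Proof.* Fix $r\le1/2$. Give $u$ the product prior $q$ on $[-r/\sqrt d,r/\sqrt d]^d$ with marginal densities proportional to $\cos^2(\pi\sqrt d\,u_j/(2r))$. Then $\mathbb E\|\nabla\log q\|^2=\pi^2d^2/r^2$.

Let $\hat u$ be a point of the cube that minimizes $\|P_{\hat B}-P_{B(\hat u)}\|_F$. Any two values of $\beta_1$ have a positive inner product, so $\|P_{B(u)}-P_{B(u')}\|_F\ge\|u-u'\|$. Hence
$$\|\hat u-u\|^2\le\min\{4r^2,\ 4\mathcal L(\hat B,B)\}.$$
Integration by parts, as in the van Trees inequality (Gill and Levit, 1995), gives
$$d=\mathbb E\langle\hat u-u,\ S+\nabla\log q(u)\rangle.\tag{A.1}$$

By Cauchy–Schwarz, the records outside $\mathcal T$ contribute at most $Cr$ times the second term of $\Xi$.

For a record $i$ in $\mathcal T$, let $\hat u'$ be the output after $(I-BB^\top)x_i$ is replaced by an independent copy. Condition on $u$ and both data sets. The function $f(w)=\langle w-u,g_i\rangle$ is bounded by $2r\|g_i\|$ on the cube. Applying Definition 2 to the level sets of its positive and negative parts gives
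$$|\mathbb Ef(\hat u)-\mathbb Ef(\hat u')|\le2\varepsilon\,\mathbb E|f(\hat u')|+4\delta r\|g_i\|.$$
Given only $\mathcal F$, the output $\hat u'$ is independent of $g_i$. So $f(\hat u')$ has conditional mean zero and conditional absolute mean at most $Cr$. The record thus contributes at most $Cr(\varepsilon+\delta\sqrt d)\,\mathbb E(|\chi_i|\mathbb 1\{J_i\in\mathcal T\})$.

Substituting in (A.1),
$$d\le C_2r\,\Xi+\frac{\pi d}r\,(\mathbb E\|\hat u-u\|^2)^{1/2}.$$
The choice $r=\min\{1/2,\ d/(2C_2\Xi)\}$ gives $\mathbb E\|\hat u-u\|^2\ge r^2/(4\pi^2)$. ∎

### A.1 Proof of Theorem 1

Take $\pi_h=1/H$ and an integer $1\le G\le\lfloor H/(2k)\rfloor$. Put $A^2=H\lambda/(2G)$ and $\vartheta=\sqrt eA$. Assign $G$ disjoint pairs of slices to each direction, with coefficients $(\vartheta,-\vartheta)$, and give the remaining slices coefficient zero. Multiply the coefficients of each pair in direction $1$ by an independent uniform sign.

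All $k$ eigenvalues equal $\lambda$, and $\max_h\|m_h\|=A$. If $A\le t$, then $\vartheta\le1/2$ and the family lies in $\mathcal P(\lambda,t)$.

Fix a pair in direction $1$, with sign $\sigma$. A record falls in this pair with probability $2/H$, independently of $x$ and $\sigma$. For such a record, let $s_i=\pm\sin Z_i$ according to its slice. The likelihood of $\sigma$ is proportional to $\prod_i(1+\sigma\vartheta s_i)$, so its posterior mean is
$$\bar\sigma=\tanh\sum_i\operatorname{artanh}(\vartheta s_i).$$

Given $\sigma$ and the membership of the pair, the summands are independent and bounded by $2\vartheta$. The law of $s_i$ has density $1+\sigma\vartheta s$ with respect to a symmetric law, so their means are $O(\vartheta^2)$. Given that record $i$ is in the pair, the pair has $1+\mathrm{Bin}(n-1,2/H)$ records. Using $|\tanh z|\le\min\{1,|z|\}$ and $H\le n$, we obtain
$$\mathbb E(\bar\sigma^2\mid i\text{ is in the pair})\lesssim\zeta:=\min\{1,nA^2/H\}.$$

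The identity $\sigma/(1+\sigma\vartheta s)=(\sigma-\vartheta s)/(1-\vartheta^2s^2)$ gives $|\chi_i|\le\frac43\vartheta(|\bar\sigma|+\vartheta)$. Hence $\mathbb E(\chi_i^2\mid i\text{ is in the pair})\lesssim A^2\zeta$. A record lies in some pair of direction $1$ with probability $\lambda/A^2$, and $\chi_i=0$ otherwise.

Taking $\mathcal T$ empty, and then taking it to contain all slices, gives respectively
$$\frac{d^2}{\Xi^2}\gtrsim\frac d{n\lambda}\Big(1+\frac H{nA^2}\Big),\qquad\frac{d^2}{\Xi^2}\gtrsim\frac{d^2(A^2+H/n)}{n^2\varepsilon^2\lambda^2}.$$

In the first bound take $G=\lfloor H/(2k)\rfloor\ge H/(4k)$, so that $A^2\le2k\lambda\le t^2$. In the second take $G=\lceil H\lambda/(2t^2)\rceil$. This is admissible because $t^2\ge2k\lambda$, and it gives $t^2/2\le A^2\le t^2$ because $t^2\le H\lambda$. Since $d\ge p/2$, Lemma A.1 proves the theorem. ∎

### A.2 Proof of Theorem 2

Take the deterministic coefficients $\theta_h=\sqrt e\,m_h$, so that $|\chi_i|\le4|m_{J_i}|$. With $\mathcal T=\{h:|m_h|>t_*\}$,
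$$\Xi\le4n\varepsilon\lambda_*/t_*+4\sqrt{pn\lambda_*}=8\sqrt{pn\lambda_*}.$$
Now apply Lemma A.1. ∎

### A.3 Proof of Proposition 1

Use the family of Section A.1 with $G=\lfloor H/(2k)\rfloor$ and $u$ fixed. When one sign is flipped, the two samples can be coupled so that each record differs with probability at most $2\vartheta/H\lesssim\sqrt\lambda/H$. Each changed record moves the output distribution by at most $\varepsilon+\delta\le2\varepsilon$ in total variation. The claim follows from the triangle inequality and convexity. ∎

## Appendix B. Proof of the Kernel Lemmas

### B.1 Proof of Lemma 2

**Sensitivity.** The function $F(\tau,a,b)=(t/\tau)[a]_{2\tau}[b]_{2\tau}$ is continuous and piecewise smooth. Its partial derivatives in $a$ and $b$ are at most $2t$ in absolute value. Its derivative in $\tau$ has absolute value $t|ab|/\tau^2\le4t$ if neither factor is clipped, $0$ if one is clipped, and $4t$ if both are.

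A replaced record affects at most two slices of one batch. The changes in the $a_h(v)$, the $b_h(u)$ or the $\tau_h$ sum to at most $2RH/N$. The sensitivity is thus at most $8tR/N\le\Delta_t$.

**A linear bound.** Let $\tilde a_h=(H/N)\sum_ix_i\mathbb 1\{Y_i\in I_h\}$ be the unclipped vector, and define $\tilde b_h$ and $\tilde z_h$ likewise. Their common mean is $\mu_h=H\pi_h\Sigma Bm_h$. For $\psi\in\mathbb R^H$, write $\|\psi\|_H^2=H^{-1}\sum_h\psi_h^2$. For fixed $\psi$ and $u$, with high probability,
$$\Big|\frac1H\sum_h\psi_h\,u^\top(\tilde a_h-\mu_h)\Big|\le\alpha\|\psi\|_H\|u\|.\tag{B.1}$$

To prove this, let $\|u\|=1$ and let $J_i$ be the slice of $Y_i$. The left side is a centered average of the $N$ variables $\psi_{J_i}u^\top x_i$. Clipping $u^\top x_i$ at $R$ changes no observation with high probability, and changes the mean by at most $\|\psi\|_H/\sqrt n$. The clipped variables have variance at most $8R^2\|\psi\|_H^2$ and are bounded by $R\sqrt H\|\psi\|_H$. Bernstein's inequality gives the bound $CR\|\psi\|_H(\sqrt{L/N}+L\sqrt H/N)$. This implies (B.1), because $H\le n\le2QN$.

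**The matrix $W$.** With high probability, no record is clipped along any $u\in\mathcal U$. Apply (B.1) with $\psi$ equal to $H$ on one slice and zero elsewhere. Then each of $a_h(u)$, $b_h(u)$ and $z_h(u)$ is within $t_0$ of $u^\top\mu_h$.

Since $2t_0\le t\le\tau_h$, the clipping at $2\tau_h$ is inactive. Also $\tau_h\lesssim\max\{t,\|m_h\|\}$, so the weights $w_h=t/\tau_h$ satisfy
$$c\min\{1,t/\|m_h\|\}\le w_h\le1.$$
Define
$$W=\frac1H\sum_hw_h\mu_h\mu_h^\top,\qquad E=\frac1H\sum_hw_h\tilde b_h\tilde a_h^\top-W.$$
The representation of $\hat M$ follows. The bound $\lambda_k(W)\ge c_0\Lambda(t)$ follows from $H\pi_h\ge1/8$ and $\sigma_{\min}(\Sigma B)^2\ge1/\lambda_x$. This is the only use of the lower bound on $\pi_h$.

**The error.** Condition on the weights and write
$$u^\top Ev=\frac1H\sum_hw_h(u^\top\mu_h)\,v^\top(\tilde a_h-\mu_h)+\frac1H\sum_hw_h(v^\top\tilde a_h)\,u^\top(\tilde b_h-\mu_h).$$
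By (B.1) and $w_h^2\le w_h$, the first sum is at most $\alpha\|u\|_W\|v\|$ in absolute value. With high probability, the coefficients $w_hv^\top\tilde a_h$ have $\|\cdot\|_H$-norm at most $\|v\|_W+t_0\|v\|$. Conditioning on them and applying (B.1) to the second sum proves (3.2). ∎

### B.2 Proof of Lemma 3

**Sensitivity.** A change in one of the first three batches alters at most two retained records in each of at most two cells. Each cell lies in $n_H$ windows, and each window has weight $1/(n_HH)$. The statistic therefore changes by $O(tR/N)$.

A change in the fourth batch deletes one cutoff and inserts another. Keep $n_H$ fixed and consider an insertion. It replaces $n_H$ consecutive windows by $n_H+1$ windows and leaves the others unchanged.

Match the old windows in order with the first $n_H$ new ones. Matched windows differ only in their end cells and in the cell that was split, hence in $O(L)$ retained records. Their total contribution changes by $O(tRL/N)$. The unmatched window has $|F|\le2t|a|\lesssim tRL$, and its weight is at most $2/N$. The sensitivity is thus $O(tRL/N)$, which is at most $\Delta_t$.

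**Accuracy.** The cell probabilities are uniform spacings, with $n_0\ge N/4$ and $n_H\ge CL/2$. By binomial tail bounds, the following hold with high probability.

- Every cell has probability $O(L/N)$, and no record is discarded.
- Every run of $j\ge n_H/4$ consecutive cells has probability in $[j/(2n_0),2j/n_0]$.

For each residue $o$ modulo $n_H$, the windows with $j\equiv o$ partition the line into at most $H$ intervals, each of probability at most $4/H$. If $n_H/4\le o\le3n_H/4$, there are exactly $H$ intervals and the partition is balanced.

Condition on the cutoffs and apply Section B.1 to each partition, obtaining $W_o$ and $E_o$. Let $W$ and $E$ be their averages. At least a third of the partitions are balanced, and all the $W_o$ are positive semidefinite with range in the same $k$-dimensional space. Hence $\lambda_k(W)\gtrsim\underline\Lambda(t)$. Inequality (3.2) is preserved because the average of $\|u\|_{W_o}$ is at most $\|u\|_W$. ∎

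## Appendix C. Proof of the Upper Bounds in Low Dimensions

We begin with the guarantee for Algorithm 2. Put $\varrho_d=\sqrt{d/n}+d/(n\varepsilon)$.

**Lemma C.1.** *Suppose $g=\Sigma\beta^*+f$, where $\beta^*$ is $d$-sparse and $(g,\beta^*)$ is independent of the fresh batches used in Algorithm 2. If $\varrho_d\le L^{-C}/C$, then with high probability the output satisfies*
$$\|\beta-\beta^*\|\lesssim_L\varrho_d\|\beta^*\|+\sqrt d\,\|f\|_\infty+d\Delta/\varepsilon.$$

*Proof.* For the current iterate, put $y=\beta-\Sigma(\beta-\beta^*)/\lambda_x$. Then $\|y-\beta^*\|\le(1-\lambda_x^{-2})\|\beta-\beta^*\|$.

Hoeffding's inequality and the sub-Gaussian tails give $\|q-\Sigma\beta\|_\infty\lesssim_L\|\beta\|/\sqrt n$. Together with Lemma 1, this shows that there is a number
$$\xi\lesssim_L\|\beta\|/\sqrt n+\|f\|_\infty+\sqrt d\,(\Delta+\|\beta\|/n)/\varepsilon$$
with two properties. The selected set satisfies $\min_S|y_j|\ge\max_{S^c}|y_j|-\xi$, and the new iterate is within $\sqrt r\,\xi$ of $y_S$, the restriction of $y$ to $S$.

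Let $S^*$ be the support of $\beta^*$. If $r<p$, some index in $S\setminus S^*$ has $|y_j|\le\|y-\beta^*\|/\sqrt{r-d}$. This bounds every entry of $y$ on $S^*\setminus S$, up to $\xi$. Since $y_S-\beta^*=(y-\beta^*)_{S\cup S^*}-y_{S^*\setminus S}$,
$$\|y_S-\beta^*\|\le\big(1+\sqrt{d/(r-d)}\big)\|y-\beta^*\|+\sqrt d\,\xi.$$
If $r=p$, then $y_S=y$.

In either case, for a large enough constant in the definition of $r$, the new error is at most $(1-\lambda_x^{-2}/2)\|\beta-\beta^*\|+C\sqrt d\,\xi$. Substitute $\|\beta\|\le\|\beta^*\|+\|\beta-\beta^*\|$ in $\xi$. Since $\varrho_d$ is small, the contraction factor is at most $1-\lambda_x^{-2}/4$. Iterating $\lceil CL\rceil$ times proves the claim. ∎

### C.1 Proof of Theorem 3

Let $\mathcal R^*$ be the infimum in the theorem. The loss is at most $2k$, so we may assume $\mathcal R^*\le L^{-C}/C$ for any fixed large $C$. Since $\mathcal R^*\ge1/n$, a bound that holds with high probability suffices.

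By (2.1), $\varrho_p^2\lesssim\mathcal R^*$ and $\Lambda$ is constant beyond $\sqrt{8H}$. Rounding a near-minimizer up to the grid gives $t^\circ\in\mathcal G$ with $\mathcal R_p(t^\circ,\Lambda(t^\circ))\lesssim_L\mathcal R^*$. These facts also hold for $\underline\Lambda$, so the proof below covers rank windows.

Let $\Gamma$ be an orthonormal basis of $\mathrm{span}(\Sigma B)$, and let $\Gamma_\perp$ be one of its orthogonal complement. Write $\tan G=\|\Gamma_\perp^\top G(\Gamma^\top G)^{-1}\|$, which depends only on $\mathrm{span}(G)$.

**Step 1: One iteration.** Write $G=WV+\mathcal E$. By (3.2) and a Gaussian tail bound, for $u$ and $y$ determined by $(V,W)$,
$$|u^\top\mathcal Ey|\le\alpha(\|u\|_W\|y\|+\|u\|\|Vy\|_W)+\zeta\|u\|\|y\|,\tag{C.1}$$
where $\zeta=\alpha t_0+C\Delta_t\sqrt{pL/\rho}$. Define
$$\phi(z)=\sqrt p\,(\alpha/\sqrt z+\zeta/z),\qquad\text{so that}\qquad\phi(z)^2\lesssim_L\mathcal R_p(t,z).$$

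Let $\mu=\lambda_k(W)$, $\nu=\lambda_{\min}(V^\top WV)$ and $\omega=\sigma_{\min}(\Gamma^\top V)$. Then $\omega^2\mu\le\nu\le\mu$. For $\nu>0$, put $\eta=\alpha/\sqrt\nu+\zeta/\sqrt{\mu\nu}$. It satisfies
$$\sqrt p\,\eta\le\min\{\phi(\mu)/\omega,\ \phi(\nu)\}.$$
We claim that
$$\eta\le1/(4k)\quad\Longrightarrow\quad\tan G\le2\sqrt{pk}\,\eta.\tag{C.2}$$

Let $A=\Gamma^\top W\Gamma$ and $X=(\Gamma^\top V)^{-1}A^{-1/2}$, so that $\|X\|=\nu^{-1/2}$. The columns of $VX$ and of $\Gamma A^{-1/2}$ have unit $W$-norm. By (C.1),
$$A^{-1/2}\Gamma^\top GX=I+D,\qquad\|D\|_\infty\le2\eta.$$
Hence $\|D\|\le1/2$ and $\|(\Gamma^\top GX)^{-1}\|\le2/\sqrt\mu$.

The columns of $\Gamma_\perp$ have zero $W$-norm. So (C.1) also gives $\|\Gamma_\perp^\top GX\|\le\sqrt{pk}\,(\alpha+\zeta/\sqrt\nu)$. Multiplying the two bounds proves (C.2).

**Step 2: The certificate.** Apply (C.1) with $u=Vy_i$ and $y=y_j$, where the $y_j$ form an orthonormal eigenbasis of $V^\top WV$. Then for every unit vector $y$,
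$$|y^\top V^\top\mathcal Ey|\le2k\alpha\|Vy\|_W+k\zeta\le\tfrac12\|Vy\|_W^2+\iota,\qquad\iota=2k^2\alpha^2+k\zeta.$$
Therefore
$$\nu/2-\iota\le\hat\nu\le3\nu/2+\iota.\tag{C.3}$$
Note that $\iota\le z/4$ whenever $\phi(z)$ is below a small constant.

**Step 3: One run succeeds.** With probability at least $1/2$, a Gaussian start has $\tan V\le C\sqrt p$. So with high probability some run at level $t^\circ$ starts this way.

In that run, $\mu\ge c_0\Lambda(t^\circ)$ at every iteration, so $\phi(\mu)$ is below any prescribed constant. Since $1/\omega\le1+\tan V$, the condition in (C.2) holds as long as $\tan V\le C\sqrt p$. It gives
$$\tan G\le2\sqrt k\,\phi(\mu)(1+\tan V)\le(1+\tan V)/4.$$
By induction, $\tan V\le1$ before the last iteration. At that iteration $\nu\ge c_0\Lambda(t^\circ)/2$, and (C.3) gives $\hat\nu\ge c_0\Lambda(t^\circ)/8$.

**Step 4: The selected run.** By Step 3, the selected run has $\mathcal R_p(t,\hat\nu)\lesssim_L\mathcal R^*$, so its $\phi(\hat\nu)$ is small. Then (C.3) gives $\nu\ge\hat\nu/2$, and (C.2) gives $\tan\hat V\lesssim\phi(\hat\nu)\lesssim_L\sqrt{\mathcal R^*}$.

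The matrix $B_0=\Sigma^{-1}\Gamma\Gamma^\top\hat V$ spans $\mathrm{span}(B)$ and has singular values of order one. Lemma C.1, with $\beta^*=\Sigma^{-1}\hat v_j$ and $f=0$, gives
$$\|\hat B-B_0\|\lesssim_L\varrho_p+\tan\hat V\lesssim_L\sqrt{\mathcal R^*}.$$
Finally, $\mathcal L(\hat B,B)\lesssim\|\hat B-B_0\|^2/\sigma_{\min}(B_0)^2$. ∎

### C.2 Proof of the Corollaries

Corollary 1(a) follows from Theorems 1 and 3, since $\Lambda(t)\ge\lambda$ on $\mathcal P(\lambda,t)$.

For Corollary 1(b), take $t^2=\min\{H\lambda,1/16\}$ in Theorem 1. In Theorem 3, take $t^2=\min\{8\kappa H\lambda,C\log H\}$ and use (2.1). We may assume $n\lambda\ge1$. Then $H/n\le\min\{H\lambda,1\}$, so the term $H/n$ is absorbed.

For Corollary 2, we may assume $n\lambda_*\ge p$, and hence $H\le n\lambda_*$. Put $\bar m=\sum_h\pi_h|m_h|$. We have $\Lambda(t)\le t\bar m$ for all $t$, and $\Lambda(t)\ge t\bar m/2$ for $t\le\bar m/2$. Thus $t=\max\{t_*,\bar m/2\}$ satisfies
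$$\frac Hn\le\lambda_*\le\Lambda(t)\le2t^2,\qquad\frac t{\Lambda(t)}\le\frac{2t_*}{\lambda_*}.$$
By Definition 3, $\mathcal R_p(t,\Lambda(t))\le14p/(n\lambda_*)$. ∎

## Appendix D. Proof of the Upper Bounds in High Dimensions

As in Section C.1, we may assume that the claimed rate $\mathcal R^*$ is at most $L^{-C}/C$. Again $\varrho_s^2\lesssim\mathcal R^*$.

### D.1 Proof of Theorem 5

Let $\bar M=H^{-1}\sum_h\mu_h\mu_h^\top$, with $\mu_h$ as in Section B.1. Its $k$ nonzero eigenvalues are of order $\lambda$. By (2.1), the constant in $\bar t$ can be chosen so that
$$\bar t\ge2\max_h\{\|\mu_h\|,\|m_h\|,t_0\}.$$
Also $\bar t\lesssim_L1$ and $\mathcal R_s(\bar t,\lambda)\lesssim_L\mathcal R^*$.

**Step 1: Concentration of the score.** Fix a unit vector $v$, and give the two batches independent Poisson$(N)$ sizes. Both sizes equal $N$ with probability at least $1/(8N)$. Returning to fixed sizes therefore multiplies failure probabilities by at most $8N$.

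The variables $a_h(v)$ and $b_h(v)$ are now independent and compound Poisson. Their jumps are at most $RH/N$ and their variances at most $8R^2H/N$. Bernstein's inequality gives
$$\mathbb P\{|a_h(v)-\mathbb Ea_h(v)|>y\}\le2\exp\Big\{-\frac{cy^2N}{HR(R+y)}\Big\}.$$

Since $|v^\top\mu_h|+t_0\le\bar t$, this bound and the choice of $R$ show that $[a_h(v)]_{\bar t}$ has mean within $1/n$ of $v^\top\mu_h$. After clipping, only deviations $y\le2\bar t\lesssim_L1$ can occur. So the centered clipped variables are sub-Gaussian with variance proxy $\lesssim_LH/n$.

Expand the products in $U(v)$ around these means. Apply the sub-Gaussian tail bound to the linear terms, and Bernstein's inequality to the products of centered terms. For $z\ge1$, except with probability $Cne^{-z}$,
$$|U(v)-v^\top\bar Mv|\lesssim_L\sqrt{\lambda z/n}+\sqrt{Hz}/n+z/n.$$
Take $z=CsL$ and a union bound over the vectors $Vy$. The error is then $\lesssim_L\lambda\sqrt{\mathcal R^*}$ uniformly.

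**Step 2: Selection.** The exponential mechanism loses $\lesssim_Ls\bar t/(n\varepsilon)\lesssim_L\lambda\sqrt{\mathcal R^*}$ in score, and the nets lose $O(\lambda/n)$. An orthonormal basis $V_*$ of $\mathrm{span}(B)$ has at most $s$ nonzero rows. It satisfies $\lambda_{\min}(V_*^\top\bar MV_*)\gtrsim\lambda$, because $B^\top\bar MB\succeq(\lambda/8)I$.

The selected $V$ therefore satisfies $\lambda_{\min}(V^\top\bar MV)\gtrsim\lambda$. Since $\|\bar M\|\lesssim\lambda$, this gives $\sigma_{\min}(\Gamma^\top V)\gtrsim1$.

**Step 3: The final solve.** In the kernel call, $W\preceq\bar M$ and $\lambda_k(W)\gtrsim\lambda$. Write
$$(g_1,\dots,g_k)=\Gamma\Theta+F,\qquad\Theta=\Gamma^\top(W+E)V,\qquad F=(I-\Gamma\Gamma^\top)EV.$$
By (3.2), $\|F\|_\infty$ and $\|\Gamma^\top EV\|$ are both $O(\alpha\sqrt\lambda+\alpha t_0)$. So the singular values of $\Theta$ are of order $\lambda$.

The matrix $B_0=\Sigma^{-1}\Gamma\Theta$ spans $\mathrm{span}(B)$ and has $s$-sparse columns. Lemma C.1 gives $\|\hat B-B_0\|\lesssim_L\lambda\sqrt{\mathcal R^*}$, which proves the risk bound. The sparse version of Corollary 1 follows from Theorem 4, as in Section C.2. ∎

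### D.2 Proof of Theorem 6

Write $\gamma=\Gamma$, so that $W=\mu\gamma\gamma^\top$ in every call. Let $\gamma_{(r)}$ be the Euclidean norm of the $r$ largest entries of $\gamma$ in absolute value. Since $B$ is $s$-sparse and $|\gamma^\top B|/\|B\|\ge\lambda_x^{-2}$,
$$\gamma_{(r)}\ge\lambda_x^{-2}\sqrt{r/s}\qquad(1\le r\le s).\tag{D.1}$$
This does not require $\gamma$ to be sparse.

Round a near-minimizer up to a level $t^\circ\in\mathcal G$, and write $\Lambda=\Lambda(t^\circ)$. At this level $\mu\ge c_0\Lambda$ in every call. With $\xi_r$ from Lemma 1, put
$$\eta=\alpha\sqrt{s/\Lambda}+s\alpha t_0/\Lambda+\sqrt s\,\xi_s/\Lambda.$$
The middle term is small by the condition on $n\Lambda$. The other two are $\lesssim_L\sqrt{\mathcal R^*}$. So $\eta$ is below any prescribed constant.

**Step 1: Growth at level $t^\circ$.** We show by induction that $|\gamma^\top v|\ge\gamma_{(r)}/2$ after peeling with size $r$.

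By (3.2), $\hat M(e_l,e_l)$ is within $2\alpha\sqrt\mu\,\gamma_{(1)}+\alpha t_0$ of $\mu\gamma_l^2$. By (D.1), this error and $\xi_1$ are both $O(\eta)\mu\gamma_{(1)}^2$. This proves the case $r=1$.

For any later call, put $\omega=|\gamma^\top v|$. By (3.2), the vector $(\hat M(e_l,v))_l$ equals $\theta\gamma+f$, where $f=(I-\gamma\gamma^\top)Ev$ and
$$|\theta-\mu\gamma^\top v|\le2\alpha\sqrt\mu+\alpha t_0,\qquad\|f\|_\infty\le\alpha\sqrt\mu\,\omega+\alpha t_0.\tag{D.2}$$

At a step of size $r$, the previous size is at least $r/2$, so $\omega\gtrsim\sqrt{r/s}$. Using $\xi_r=\xi_s\sqrt{r/s}$, we get
$$|\theta|\ge\mu\omega/2,\qquad\|f\|_\infty+\xi_r\lesssim\eta|\theta|/\sqrt s.$$
After division by $\theta$, all errors on any $r$ coordinates thus have norm $O(\eta\sqrt{r/s})=O(\eta)\gamma_{(r)}$.

By Lemma 1, the selected set has $\|\gamma_S\|\ge(1-O(\eta))\gamma_{(r)}$. The output is $\theta(\gamma_S+f')$, where $f'$ is supported on $S$ and $\|f'\|=O(\eta)\gamma_{(r)}$. Normalizing completes the induction.

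In the last call, therefore, $\nu=\mu\omega^2\gtrsim\Lambda$.

**Step 2: Selection and the final solve.** In every run, (3.2) and Lemma 1 give (C.3) with $\iota=2\alpha^2+\alpha t_0+\xi_1$. The run at level $t^\circ$ thus has $\hat\nu\gtrsim\Lambda$. As in Section C.1, the selected run then has $\nu\ge\hat\nu/2$ and $\mathcal R_s(t,\nu)\lesssim_L\mathcal R^*$.

Apply (D.2) to its last call. Since $\mu\omega=\sqrt{\mu\nu}\ge\nu$, the relative error of $\theta$ is at most $2\alpha/\sqrt\nu+\alpha t_0/\nu$, which is small. Hence $|\theta|\ge\nu/2$.

The vector $\beta^*=\theta\Sigma^{-1}\gamma$ is a multiple of $B$. Lemma C.1 gives
$$\frac{\|\hat B-\beta^*\|}{\|\beta^*\|}\lesssim_L\varrho_s+\frac{\sqrt s\,(\alpha\sqrt\nu+\alpha t_0)+s\Delta_t/\varepsilon}\nu\lesssim_L\sqrt{\mathcal R^*}.\qquad∎$$
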